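# Rate-optimal confidence intervals for a node parameter of the β-model at every parameter value

Claude

*Autonomous unpublished manuscript*

## Abstract

The β-model describes a network of $n$ nodes by one parameter per node. Existing guarantees for a single node restrict the sparsity or heterogeneity of the whole network. For every $n$, every $\beta^*\in\mathbb R^n$ and every node $i$, we determine how short a confidence interval for $\beta_i^*$ can be if it must keep its coverage on all of $\mathbb R^n$. With lengths capped at one, the answer is $\min\{1,\sqrt{R_i}\}$, where $R_i$ is an explicit sum obtained by sorting the $|\beta_j^*|$. The constants depend only on the confidence level, which we take to be at least 75%. A conditional interval that uses only the degrees attains this order at every $\beta^*$, and the studentized conditional MLE is asymptotically normal whenever $R_i\to0$. The rate agrees with the Cramér–Rao bound when the degree variances are bounded away from zero. In general it does not: the Cramér–Rao bound can vanish while no valid interval shrinks. If $\|\beta^*\|_\infty\le B\log n$ for a known constant $B$, an interval of the same order can be computed in randomized polynomial time.

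## 1 Introduction

In the β-model (Chatterjee et al., 2011), the edges of an undirected network without self-loops are independent, and

$$
\mathbb P(A_{jk}=1)=\frac{e^{\beta_j^*+\beta_k^*}}{1+e^{\beta_j^*+\beta_k^*}},\qquad 1\le j<k\le n. \tag{1}
$$

The degree sequence $d=(d_1,\dots,d_n)$ is sufficient. If $\mathcal N(d)$ is the number of simple graphs with degrees $d$, then

$$
\mathbb P(d)\propto \mathcal N(d)\exp\Big(\sum_j\beta_j^*d_j\Big). \tag{2}
$$

Much of the theory has progressed by weakening conditions on $\beta^*$. Chatterjee et al. (2011), Rinaldo et al. (2013) and Yan and Xu (2013) studied consistency, existence and normality of the maximum likelihood estimator (MLE). Chen et al. (2021), Stein et al. (2020) and Shang et al. (2026) assumed that most nodes share one parameter value. Shao et al. (2021) removed that assumption and reached degrees of order $\log n$. Feng et al. (2026) obtained optimal nodewise rates when all edge probabilities vanish.

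Large networks often violate all of these conditions, because they contain hubs together with many nodes of very low degree. In the knowledge graph analyzed by Shao et al. (2021), over half of the nodes have degree one. Their parameters cannot be estimated accurately, so they are incidental parameters in the sense of Neyman and Scott (1948). This paper determines how much can still be learned about a given node, with no assumption on the others.

### 1.1 Estimation schemes for the β-model

Let $b_n^{-1}$ be the smallest edge variance and $(n-1)q_n^{-1}$ the largest degree variance. With a bounded $\ell_2$ penalty, the uniform error bound of Shao et al. (2021) needs

$$
(n/q_n)^3\log n\,\big/\,(n/b_n)^4 \tag{3}
$$

to be small. This limits heterogeneity and forces every degree variance to be at least of order $\log n$. They also prove lower bounds of order $(b_n/n)^{1/2}$, and nearly match them for a class of two-valued parameters.

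Write $\theta_j=e^{\beta_j^*}$. Feng et al. (2026) estimate $\beta_i^*$ from subgraph counts and attain the minimax mean squared error rate when

$$
\max_j\theta_j\to0\quad\text{and}\quad\theta_i\|\theta\|_1\to\infty. \tag{4}
$$

They prove normality under a slightly stronger condition. This is the closest earlier result. It excludes dense networks, and sparse networks whose hubs are linked to each other with non-vanishing probability.

We use a benchmark that is defined at each parameter value, as Cai et al. (2013) did in nonparametric regression. An interval $J$, which may be randomized and may use all of $A$, is *honest* for node $i$ if

$$
\mathbb P_\beta(\beta_i\in J)\ge1-\alpha\quad\text{for all }\beta\in\mathbb R^n .
$$

We ask how short an honest interval can be at $\beta^*$, even if it was designed for that particular $\beta^*$.

### 1.2 Our contributions

First, we answer this question up to constants. The optimal length is governed by an explicit quantity $R_i$ (Definition 1), and one conditional interval attains it everywhere (Theorems 1 and 2). Honest intervals can shrink if and only if $R_i\to0$.

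Second, the same condition gives asymptotic normality, with a Berry–Esseen bound (Theorem 3).

Third, we compare $R_i$ with the Fisher information. The Cramér–Rao rate is attained as soon as all degree variances exceed a constant (Proposition 2). Without that condition, it can give the wrong answer even about consistency (Section 3.2).

| | Shao et al. (2021) | Feng et al. (2026) | This paper |
|---|---|---|---|
| Condition on $\beta^*$ | (3) small | (4) | None |
| Data used | Degrees | Subgraph counts | Degrees |
| Matching lower bound | Two-valued class, up to logarithms | Minimax, under (4) | At every $\beta^*$, for honest intervals |
| Inference | Asymptotic | Asymptotic | Finite-sample |
| Sup-norm guarantee | Yes | Under more conditions | No |

*Table 1: Comparison with the closest results.*

Several tools are borrowed.

- Conditional likelihood is classical (Andersen, 1970; Lindsay, 1983), as are mixture lower bounds for intervals (Low, 1997).
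- Alternating closed walks appear in Ogawa et al. (2013) and Graham (2017).
- The second-moment analysis of a planted path follows the idea of Arias-Castro et al. (2008).
- Effective resistance controls Bradley–Terry estimation when comparisons are plentiful (Hendrickx et al., 2019; Chen, 2023). Our formula resembles the Nash-Williams sum over cuts (Lyons and Peres, 2016).

The new ingredients are the quantity $R_i$ and the matching path and mixture constructions.

### 1.3 Notation

Throughout, $n\ge3$ and $0<\alpha\le1/4$. The letter $C$ denotes a universal constant that may change between lines. We write $x\wedge y=\min\{x,y\}$, $|J|$ for the length of an interval, $d_{-i}=(d_j)_{j\ne i}$, and $\mathbf 1_i$ for the $i$th unit vector. The Fisher information is $V=\mathrm{Cov}(d)$. The squared Hellinger distance is $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Unmarked probabilities and expectations are under $\beta^*$.

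## 2 Conditional likelihood and exact confidence intervals

Given $d_{-i}$, define a family of laws for an integer variable $K$ by

$$
P_t(K=k)\propto \mathcal N(k,d_{-i})\,e^{tk},\qquad t\in\mathbb R,
$$

where $k$ occupies the $i$th coordinate. By (2), the conditional law of $d_i$ is $P_{\beta_i^*}$, whatever the other parameters are. Hence

$$
J_i=\big\{t:\ P_t(K\le d_i)>\alpha/2,\ \ P_t(K\ge d_i)>\alpha/2\big\}
$$

is an honest interval.

The conditional MLE $\hat\beta_i$ solves $E_tK=d_i$. It equals $\pm\infty$ when $d_i$ is an extreme point of the support, and we set it to zero if the support is a single point. Let $I_i=\mathrm{Var}(d_i\mid d_{-i})$, and let $\hat I_i$ be the variance of $P_{\hat\beta_i}$.

**Lemma 1.** *There are an integer $k_0$ and reals $\omega_1,\dots,\omega_L$, depending only on $d_{-i}$, such that $P_t$ is the law of $k_0+2\sum_{l\le L}B_l$. Here the $B_l$ are independent Bernoulli variables with log-odds $2t-\omega_l$.*

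The lemma follows from known properties of stable polynomials (Choe et al., 2004; Wagner, 2009). Kou and Ying (1996) used the analogous fact for $2\times2$ tables. It reduces the analysis to the size of $I_i$, which is the main difficulty.

## 3 Theory and statistical inference

### 3.1 Consistency and finite-sample error bounds

For the analysis only, label the nodes so that $|\beta_1^*|\le\dots\le|\beta_n^*|$, with positive parameters first among ties.

**Sites.** Represent node $j$ by two *sites*, $j$ and $-j$, ordered as integers. Their positions are $x_{\pm j}=\pm|\beta_j^*|$. Site $j$ has *colour* $\tau_j=+1$ if $\beta_j^*>0$ and $\tau_j=-1$ otherwise, and $\tau_{-j}=-\tau_j$. Thus $\beta^*_{|a|}=\tau_ax_a$ for every site $a$.

**Arcs.** An *arc* joins two sites $a,a'$ of opposite colours. It represents the node pair $\{|a|,|a'|\}$ and has weight

$$
w_{aa'}=e^{-|x_a-x_{a'}|}=e^{-|\beta^*_{|a|}+\beta^*_{|a'|}|}.
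$$

Each pair $e$ of distinct nodes has two arcs, which are mirror images with a common weight $w_e$. The arc from $-j$ to $j$ is a *loop*. Let $\ell_a$ and $r_a$ be the total weights of the arcs that leave $a$ to the left and to the right, loops included. Put

$$
v_j=\ell_j+r_j=\sum_{k=1}^n e^{-|\beta_j^*+\beta_k^*|},\qquad \gamma_a=\frac{\ell_ar_a}{1+\ell_a+r_a}.
$$

Then $\mathrm{Var}(d_j)\le v_j\le4\mathrm{Var}(d_j)+1$.

**Cuts.** A *cut* is a gap between consecutive sites. For a colour $\tau$ and cuts $c\le c'$, put

$$
U^\tau(c)=\sum_{a<c,\ \tau_a=\tau}e^{x_a},\qquad W^\tau(c)=\sum_{a>c,\ \tau_a=\tau}e^{-x_a},\qquad F^\tau(c,c')=U^\tau(c)\,W^{-\tau}(c').
$$

So $F^\tau(c,c')$ is the total weight of the arcs that cross both cuts and have colour $\tau$ at their left end.

**Definition 1.** Fix a node $i$.

1. Split the sites $1,\dots,i-1$ into *runs*, the maximal intervals of one colour. If $i=1$, use one empty run at the central cut.
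2. A run $\rho$ between cuts $c$ and $c'$ has *capacity*
$$
\kappa(\rho)=F^+(c,c')+F^-(c,c')+\gamma(\rho),\qquad \gamma(\rho)=\sum_{a\in\rho}\gamma_a .
$$
3. Group the runs into *blocks*, from left to right. A block between $c$ and $c'$ is *complete* if $U^\tau(c')\ge2U^\tau(c)$ and $W^\tau(c')\le W^\tau(c)/2$ for both colours. Close each block at the first run that makes it complete. The last block may be incomplete.
4. Let $\kappa_s$ be the smallest capacity in block $s$. The *resistance* of node $i$ is
$$
R_i=\frac1{v_i}+\sum_s\frac1{\kappa_s}.
$$

After sorting, cumulative sums give $R_i$ in $O(n)$ operations.

**Proposition 1.** *For every $\beta^*\in\mathbb R^n$ and every $i$, $\ \mathbb E\,(2+I_i)^{-1}\le CR_i$.*

**Theorem 1.** *For every $\beta^*\in\mathbb R^n$ and every $i$,*

$$
\mathbb E\big[1\wedge(\hat\beta_i-\beta_i^*)^2\big]\le CR_i,\qquad \mathbb E\big[1\wedge|J_i|^2\big]\le CR_i/\alpha .
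$$

**Interpreting the resistance.** Put $X_e=A_e$ if the arcs of $e$ have their $+$ site on the left, and $X_e=1-A_e$ otherwise. Then $\mathbb P(X_e=1)=w_e/(1+w_e)$. We call the event $X_e=1$ a *defect*: it is an unlikely edge or an unlikely non-edge.

Stretching the line between $-i$ and $i$ increases $|\beta_i|$ and thins the defects that cross the stretched place. The capacity measures how detectable this is. An arc that passes over a whole run contributes its full weight. For a node inside the run, a Fisher information calculation would give $\ell r/(\ell+r)$. However, a single defect can be explained by that node's own parameter. When defects are rare, the evidence comes from nodes with defects on both sides, which occur with probability about $\ell r$. This accounts for the extra $1$ in $\gamma_a$.

**Proposition 2.** *Let $v_{\min}=\min_jv_j$, and let $S_i$ be the sum of $\theta_j$ over all $j$ with $\beta_j^*\le-\max\{\beta_i^*,0\}$. Then*

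$$
\text{(i)}\quad \frac{1\wedge(V^{-1})_{ii}}C\le R_i\le \frac{C\,(V^{-1})_{ii}}{1\wedge v_{\min}},\qquad\qquad \text{(ii)}\quad \frac1{v_i}\le R_i\le\frac3{S_i(\theta_i\wedge S_i)}.
$$

**Interpreting the error rate of Theorem 1.**

- By (i), the Cramér–Rao rate is attained whenever the degree variances are bounded away from zero. Degrees need not diverge, and heterogeneity is otherwise arbitrary.
- We have $y^TVy\ge(n-2)\|y\|_2^2/b_n$ and $v_{\min}\ge(n-1)/b_n$, so (i) gives $1\wedge R_i\le Cb_n/n$. For the truncated loss, the rate $(b_n/n)^{1/2}$ is therefore attained without (3).
- If all $\beta_j^*\le0$, then (ii) gives $R_i\asymp1/(\theta_i\|\theta\|_1)$. This covers regime (4), and also dense networks with nonpositive parameters.
- Let $\theta_j=n^{-1/2}(n/j)^\eta$ with fixed $0<\eta<1$, before relabelling. This is a power-law network with bounded average degree, and it violates (4) when $\eta\ge1/2$. For large $n$ we have $S_i\asymp\sqrt n$, so $R_i\asymp1/\mathbb E d_i$ for every node, including the hubs.

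### 3.2 Lower bounds

**Theorem 2.** *Let $\beta^*\in\mathbb R^n$ and $0<\delta\le1/10$. There is a finite mixture $Q$ of β-models, all with the same $i$th parameter at distance $\delta$ from $\beta_i^*$, such that*

$$
\mathrm{KL}(\mathbb P_{\beta^*}\,\|\,Q)\le C\delta^2/R_i .
$$

*Consequently every honest interval $J$ satisfies*

$$
\mathbb P(|J|\ge\delta)\ge1-2\alpha-\frac{C\delta}{\sqrt{R_i}}\qquad\text{and}\qquad \mathbb E\big[1\wedge|J|^2\big]\ge\frac{1\wedge R_i}{C}.
$$

Theorems 1 and 2 together give the main conclusion.

**Corollary 1.** *For every $\beta^*\in\mathbb R^n$ and every $i$,*

$$
\frac{1\wedge R_i}{C}\le\inf_{J\ \mathrm{honest}}\mathbb E\big[1\wedge|J|^2\big]\le\mathbb E\big[1\wedge|J_i|^2\big]\le\frac{C\,(1\wedge R_i)}{\alpha}.
$$

*Along any sequence $(n,\beta^*,i)$, honest intervals whose lengths tend to zero in probability exist if and only if $R_i\to0$.*

**The Cramér–Rao bound need not be attainable.** Take $\beta_n^*=\frac75\log n$ and $\beta_j^*=-\frac45\log n$ for $j<n$.

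For node $n$ there is one run, and $\ell_a\sim r_a=n^{-3/5}$ on it. Only the loop of node $n$ passes over this run. Hence $\kappa_1\asymp n^{-1/5}$ and $R_n\asymp n^{1/5}\to\infty$.

On the other hand, $1/(V^{-1})_{nn}$ is the minimum of $y^TVy$ subject to $y_n=1$. By symmetry the other coordinates may be given a common value $u$, so

$$
1/(V^{-1})_{nn}\asymp n^{2/5}\min_u\{(1+u)^2+u^2\}\asymp n^{2/5}.
$$

Thus the Cramér–Rao bound vanishes polynomially, although no honest interval shrinks.

For large $n$, the mixture constructed in Appendix C for this example uses only parameters within $\ell_\infty$ distance one of $\beta^*$. So no estimator of $\beta_n$ is uniformly consistent even on that ball.

### 3.3 Asymptotic normality

Let $\hat Z_i=\hat I_i^{1/2}(\hat\beta_i-\beta_i^*)$, with $\hat Z_i=0$ when $\hat\beta_i$ is infinite.

**Theorem 3.** *For every $\beta^*\in\mathbb R^n$ and every $i$,*

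$$
\sup_z\big|\mathbb P(\hat Z_i\le z)-\Phi(z)\big|\le C\sqrt{R_i}.
$$

Shao et al. (2021) observed that results for the β-model typically need stronger conditions for normality than for consistency. For one coordinate of the conditional MLE, normality holds whenever honest intervals can shrink at all.

## 4 Polynomial-time computation

The interval $J_i$ involves counts of graphs with given degrees. On the logarithmic parameter range used by Shao et al. (2021), sampling can replace these counts.

**Proposition 3.** *Fix $\alpha$, $\zeta\in(0,1)$ and $B>0$. A randomized algorithm with running time polynomial in $n$ computes an interval $\tilde J_i$ from $d$ such that, whenever $\|\beta^*\|_\infty\le B\log n$,*

$$
\mathbb P(\beta_i^*\in\tilde J_i)\ge1-\alpha,\qquad \mathbb P\big(1\wedge|\tilde J_i|\le C_{\alpha,\zeta}\sqrt{R_i}\big)\ge1-\zeta .
$$

## 5 Discussion

Our results determine the order of the optimal length, capped at one, for one node at a time. They do not give sharp constants, optimal simultaneous intervals, or optimal intervals for contrasts such as $\beta_i-\beta_j$.

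The exponent in Proposition 3 grows with $B$, and we do not claim that the algorithm is practical for millions of nodes. A procedure that combines the guarantees of Corollary 1 with the speed of the algorithm of Shao et al. (2021) remains to be found.

## Appendix A: Proofs for the conditional law

**Proof of Lemma 1.** The polynomial

$$
\prod_{j<k}(1+z_jz_k)=\sum_d\mathcal N(d)\prod_jz_j^{d_j}
$$

has no zero when all $\mathrm{Re}\,z_j>0$. Differentiating in a variable, or setting a variable to zero, preserves this property unless the result is identically zero (Choe et al., 2004). These operations extract coefficients. Hence $f(z)=\sum_k\mathcal N(k,d_{-i})z^k$ has no zero with positive real part.

Degree sums are even, so $f(-z)=\pm f(z)$ and all zeros of $f$ are purely imaginary. Thus $f(z)\propto z^{k_0}\prod_l(z^2+e^{\omega_l})$, which is the claim. ∎

**Proof of Theorem 1.** Condition on $d_{-i}$ and put $X=(d_i-k_0)/2$. Let $m(u)$ be the mean of $(K-k_0)/2$ at $t=\beta_i^*+u/2$. Its variance there is $m'(u)$. Put $\sigma^2=m'(0)=I_i/4$. The conditional bounds below are trivial if $\sigma=0$, so assume $\sigma>0$. Lemma 1 gives

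$$
e^{-|u|}\sigma^2\le m'(u)\le e^{|u|}\sigma^2,\qquad |m(u)-m(0)|\ge\sigma^2(1\wedge|u|)/2. \tag{5}
$$

Let $Z=(X-m(0))/\sigma$ and $\hat u=2(\hat\beta_i-\beta_i^*)$. Since $m(\hat u)=X$, we have $1\wedge|\hat u|\le2|Z|/\sigma$.

Next, suppose that $u=\sigma^{-1}\max\{4|Z|,10/\sqrt\alpha\}$ is at most one. By (5), both $m(u)-X$ and $X-m(-u)$ are at least $\sigma^2u/4$. Chebyshev's inequality bounds the corresponding tail probabilities by $48/(\sigma u)^2\le\alpha/2$. The tails are monotone in $t$, so $|J_i|\le u$.

Since $Z$ has conditional second moment one, the two conditional risks are at most $C/(2+I_i)$ and $C/\{\alpha(2+I_i)\}$. Now apply Proposition 1. ∎

**Proof of Theorem 3.** Keep the conditioning. If $|Z|\le\sigma/4$, then $|\hat u|\le2|Z|/\sigma\le1/2$. By (5), both $Z$ and $\hat Z_i=\hat u\sqrt{m'(\hat u)}$ then equal $\sigma\hat u\{1+O(|\hat u|)\}$. So $\hat Z_i$ lies between $Z-C_1Z^2/\sigma$ and $Z+C_1Z^2/\sigma$, for a universal $C_1\ge1$.

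On $|Z|\le\sigma/(4C_1)$ these two functions of $Z$ are increasing, and composing $\Phi$ with either changes it by at most $C/\sigma$. The complementary event has probability at most $C/\sigma^2$.

By Lemma 1 and the Berry–Esseen theorem, $Z$ is within $C/\sigma$ of the standard normal law in Kolmogorov distance. The conditional distance for $\hat Z_i$ is therefore at most $C(2+I_i)^{-1/2}$. Jensen's inequality and Proposition 1 finish the proof. ∎

## Appendix B: Proof of Proposition 1

We may assume that $R_i$ is below a small universal constant. The plan is to plant a random alternating walk in the network. Flipping the walk changes $d_i$ by two and fixes the other degrees. If the planting is hard to detect, then $I_i$ must be large.

### B.1 Planting a walk

A *route* is a sequence of laws $\pi_0,\dots,\pi_T$ on sites. Each is supported on one colour, the colours alternate, and $\pi_0,\pi_T$ are the point masses at $-i$ and $i$. In particular $T$ is odd.

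Draw $a_k\sim\pi_k$ independently. Step $k$ goes from $a_{k-1}$ to $a_k$ and represents a node pair $e_k$. We require the following, for *costs* $\varepsilon_k$ and a universal constant $C_0$.

- **(R1)** No three consecutive steps go in the same direction.
- **(R2)** $\pi_{k-1}(a)\pi_k(a')\le\varepsilon_kw_{aa'}$. Also, $\pi_{k-1}(a)\pi_k(a')\pi_{k+1}(a'')\le\varepsilon_kw_{aa'}w_{a'a''}$ whenever $a'$ lies between $a$ and $a''$.
- **(R3)** Each step can share a node pair with at most $C_0$ steps, and at most $C_0$ steps can be loops. Here "can" refers to the supports of the laws.

**Lemma 2.** *If such a route has sufficiently small total cost $\varepsilon=\sum_k\varepsilon_k$, then $\mathbb E(2+I_i)^{-1}\le C\varepsilon$.*

*Proof.* **Reduction to a shift.** Let $p$ be a law on the integers with mean $m$ and variance $\sigma^2$, and let $p'$ be its shift by one. By Cauchy–Schwarz,

$$
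1=\Big\{\sum_k(k-m)(p_k'-p_k)\Big\}^2\le h^2(p,p')\,(4\sigma^2+2).
$$

Apply this to $(d_i-k_0)/2$ given $d_{-i}$, and average. This gives

$$
\mathbb E(2+I_i)^{-1}\le h^2\big(\mathrm{law}(d),\ \mathrm{law}(d+2\cdot\mathbf 1_i)\big). \tag{6}
$$

**The planted laws.** Call the walk *proper* if it has no loop and no two steps of equal parity represent the same pair.

By (R2), the largest atoms of $\pi_{k-1}$ and $\pi_k$ have product at most $\varepsilon_k$. So step $k$ is a loop with probability at most $\sqrt{\varepsilon_k}$. Steps of equal parity are independent, so step $k$ shares its pair with any given such step with probability at most $2\varepsilon_k$. By (R3), the walk is proper with probability at least $1/2$.

For a proper walk put $z_e=\sum_{k:e_k=e}(-1)^{k-1}\in\{0,\pm1\}$. By telescoping, $\sum_{e\ni j}z_e$ equals $2$ for $j=i$ and $0$ otherwise.

Define $Q_1$ by drawing a walk conditioned to be proper, setting $A_e=(1+z_e)/2$ wherever $z_e\ne0$, and drawing the other edges from (1). Define $Q_0$ in the same way with $A_e=(1-z_e)/2$. The law of $d$ under $Q_1$ is the law of $d+2\cdot\mathbf 1_i$ under $Q_0$. By (6), the triangle inequality and $h^2\le\chi^2$, it suffices to prove $\chi^2(Q_l\|\mathbb P)\le C\varepsilon$ for $l=0,1$.

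**The second moment.** Fix $l$. The sign $(-1)^{k-1}$ and the colour of $a_{k-1}$ both alternate with $k$. Hence steps in one direction prescribe $X_e=1$, and steps in the other direction prescribe $X_e=0$. Call them *heavy* and *light*, respectively. These outcomes have probabilities at least $w_e/2$ and $1/2$.

Fix a second proper walk, with set of pairs $\mathcal E$. Put

$$
Z_k=\mathbf 1\{e_k\in\mathcal E\}\times\begin{cases}2/w_{e_k},&\text{step $k$ heavy},\\ 1,&\text{step $k$ light}.\end{cases}
$$

The inner product under $\mathbb P$ of the likelihood ratios of the two plantings is at most $\prod_k(1+Z_k)$. Removing the conditioning on the first walk gives

$$
\chi^2(Q_l\|\mathbb P)\le2\max_{\mathcal E}\ E\Big[\prod_k(1+Z_k)-1\Big].
$$

For an interval $\mathcal K$ of steps, let $Z_{\mathcal K}=\prod_{k\in\mathcal K}Z_k$. Expand the product, and split each index set into its maximal intervals. These involve disjoint sets of the variables $a_k$. Therefore

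$$
E\prod_k(1+Z_k)\le\exp\Big(\sum_{\mathcal K}EZ_{\mathcal K}\Big).
$$

To bound $EZ_{\mathcal K}$, fix one of the at most $2^{|\mathcal K|}$ patterns of heavy and light steps. By (R1), its heavy steps form strings of length at most two, and there are at least $(|\mathcal K|-2)/4$ strings. Bound the light factors by one. The strings are then independent.

By (R3), boundedly many arcs available to a step represent pairs in $\mathcal E$. By (R2), a string beginning at step $k$ therefore contributes at most $C\varepsilon_k$. A pattern with no heavy step has length at most two, and contributes at most $P(e_k\in\mathcal E)\le C\varepsilon_k$ for its first step $k$. Hence

$$
EZ_{\mathcal K}\le C\,2^{|\mathcal K|}\,(C\varepsilon)^{\max\{0,(|\mathcal K|-6)/4\}}\sum_{k\in\mathcal K}\varepsilon_k .
$$

For small $\varepsilon$, the sum over $\mathcal K$ is at most $C\varepsilon$. ∎

### B.2 Three moves

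Reflect the runs and blocks to the sites $-i+1,\dots,-1$. Reflection swaps the colours and exchanges $U$ with $W$, so it preserves capacities and completeness. The runs alternate in colour, also across the centre.

The *left state* $\mathsf U^\tau(c)$ is the law proportional to $e^{x_a}$ on the sites of colour $\tau$ left of $c$. Its mass is $U^\tau(c)$. The *right state* $\mathsf W^\tau(c)$ is proportional to $e^{-x_a}$ on those right of $c$, with mass $W^\tau(c)$. The point mass at $a=\pm i$ may serve as a left state of mass $e^{x_a}$ or a right state of mass $e^{-x_a}$.

A *move* is a short sequence of laws, and may be used in either direction. It has *strength* at least $\kappa$ if it satisfies (R1) and (R2) with all costs $1/\kappa$.

**Jump.** This is a left state and a right state of opposite colours, with the first supported to the left of the second. Its strength is the product of their masses. For $\mathsf U^\tau(c),\mathsf W^{-\tau}(c')$ with $c\le c'$, the strength is $F^\tau(c,c')$.

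**Passage.** For a run $\rho$ of colour $-\tau$ between $c$ and $c'$, use

$$
\mathsf U^\tau(c),\quad \big(\gamma_a/\gamma(\rho)\big)_{a\in\rho},\quad \mathsf W^\tau(c').
$$

For any $a\in\rho$, the outer laws are $w_{\cdot a}/\ell_a$ and $w_{a\cdot}/r_a$. Substituting into (R2) shows that the strength is at least $\gamma(\rho)$.

**Turn.** Use $\mathsf W,\mathsf U,\mathsf U',\mathsf W'$, with alternating colours, where the first two states and the last two states each form a jump. Let $y$ be at least every position in the supports of $\mathsf U$ and $\mathsf U'$. Multiply left masses by $e^{-y}$ and right masses by $e^y$, and call the results $m_0,m_1,m_2,m_3$. The strength is at least

$$
\min\{m_0m_1,\ m_1m_2,\ m_2m_3,\ m_0m_1m_2,\ m_1m_2m_3\}. \tag{7}
$$

To see this, note that the middle step has probability

$$
\frac{e^{x_a+x_{a'}-2y}}{m_1m_2}\le \frac{w_{aa'}}{m_1m_2}.
$$

A monotone triple $a''>a>a'$ drawn from $\mathsf W,\mathsf U,\mathsf U'$ has probability

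$$
\frac{e^{x_{a'}-x_{a''}}e^{x_a-y}}{m_0m_1m_2}\le\frac{w_{a''a}w_{aa'}}{m_0m_1m_2}.
$$

The other triple is symmetric. The first step goes left and the last goes right, which gives (R1). We also use the mirror image of a turn.

When two moves meet at a common state, the walk reverses direction there. Hence concatenating moves preserves (R1) and (R2).

### B.3 Covering a block

A *link* is a jump or passage from a left state at $c$ to a right state at $c'$, where both cuts are run boundaries. It *covers* the runs between them. By Definition 1, each run $\rho$ is covered by a link of strength at least $\kappa(\rho)/3$ that covers no other run.

**Lemma 3.** *A block with smallest capacity $\kappa$ is covered by at most five links, each of strength at least $\kappa/16$ and with its cuts in the block.*

*Proof.* Use one link for the outermost run of the block. The remaining runs, if any, lie between cuts $c<c'$ and do not form a complete block. Reflecting if necessary, we may assume that $U^\tau(c')\le2U^\tau(c)$ for some colour $\tau$.

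Let $\rho^*$ be the first of these runs whose right cut $c^*$ has $F^\tau(c,c^*)<\kappa/16$. One jump covers the runs before $\rho^*$, or all the runs if $\rho^*$ does not exist. One more link covers $\rho^*$. We have

$$
U^\tau(c')\,W^{-\tau}(c^*)<\kappa/8. \tag{8}
$$

Consider a later run $\rho$, between cuts $p$ and $p'$. The left side of (8) bounds $F^\tau(p,p')$. It also bounds $\gamma(\rho)$: use $\gamma_a\le r_a$ if $\rho$ has colour $\tau$, and $\gamma_a\le\ell_a$ otherwise. Hence $F^{-\tau}(p,p')\ge3\kappa/4$.

Among the arcs counted by $F^{-\tau}(p,p')$, those with $c^*<a<a'<c'$ have weight $e^{x_a-x_{a'}}\le e^{x_{a'}-x_a}$. By (8), their total is below $\kappa/8$. Every other such arc crosses $c^*$ or $c'$. Therefore

$$
\max\{F^{-\tau}(c^*,p'),\ F^{-\tau}(p,c')\}\ge\kappa/4 .
$$

So each later run is covered by a jump of strength at least $\kappa/4$ that starts at $c^*$ or ends at $c'$. The longest jump of each kind suffices. ∎

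### B.4 Joining links

A jump can be extended over an adjacent run if this does not change its states. After at most one extension on each side, every link has the following property:

**(E)** The run just before the link, if any, has the colour of its first state. The run just after it, if any, has the colour of its last state.

Passages satisfy (E) automatically.

**Lemma 4.** *Let $\kappa\ge1$.*

*(a) Suppose two links satisfy (E), have strength at least $\kappa$, and have cuts $c_1<c_2\le c_1'<c_2'$. At most four moves of strength at least $\kappa$ join the end of the first link to the start of the second.*

*(b) Suppose a link of strength at least $\kappa$ starts at the cut $c_0$ just right of $-i$, and $v_i\ge2\kappa$. At most two moves of strength at least $\kappa$ join the point mass at $-i$ to its start.*

*Proof.* (a) Let the first link end at $\mathsf W^{-\tau}(c_1')$.

Suppose first that the second link starts at $\mathsf U^\tau(c_2)$. Join these states by a jump. If the first link is a jump, then $F^\tau(c_2,c_1')\ge F^\tau(c_1,c_1')\ge\kappa$. If it is a passage through $\rho$, then $c_2=c_1'$ and $F^\tau(c_2,c_2)\ge\sum_{a\in\rho}r_a\ge\kappa$.

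Now suppose that the second link starts at $\mathsf U^{-\tau}(c_2)$. By (E), the run just left of $c_2$ and the run just right of $c_1'$ both have colour $-\tau$. So a site of colour $\tau$ lies between $c_2$ and $c_1'$. Let $y$ be its position. Both links cover at least two runs, so both are jumps. Put

$$
u_1=e^{-y}U^\tau(c_1),\quad w_1=e^yW^{-\tau}(c_1'),\quad u_2=e^{-y}U^{-\tau}(c_2),\quad w_2=e^yW^\tau(c_2').
$$

Since $u_1w_1\ge\kappa$ and $u_2w_2\ge\kappa$, either $u_1u_2\ge\kappa$ or $w_1w_2\ge\kappa$. The two cases are mirror images, so assume the first. Use the turn

$$
\mathsf W^{-\tau}(c_1),\quad \mathsf U^\tau(c_1),\quad \mathsf U^{-\tau}(c_2),\quad \mathsf W^\tau(c_2).
$$

A site of colour $-\tau$ lies between $c_1$ and $c_2$, so $m_0\ge\max\{1,w_1\}$. The site at $y$ gives $m_3\ge\max\{1,w_2\}$. Hence (7) is at least $\kappa$.

Reach the turn by reversing the first link and jumping to $\mathsf W^{-\tau}(c_1)$. Leave it by jumping to $\mathsf U^{-\tau}(c_2)$. These two jumps have strengths $m_0m_1$ and $m_2m_3$.

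(b) All states in this part are taken at $c_0$. Let $\tau=\tau_{-i}$ and $y=x_{-i}$, and put $u^\pm=e^{-y}U^\pm(c_0)$ and $w^\pm=e^yW^\pm(c_0)$. Then $u^\tau\ge1$ and $v_i=u^{-\tau}+w^{-\tau}$.

If the link starts at $\mathsf U^{\tau'}$, then $u^{\tau'}w^{-\tau'}\ge\kappa$. For a passage this follows from $\gamma_a\le\ell_a$. The four cases are as follows.

| Start of link | Larger of $u^{-\tau},w^{-\tau}$ | Moves |
|---|---|---|
| $\mathsf U^\tau$ | $w^{-\tau}$ | Two jumps: $-i,\ \mathsf W^{-\tau},\ \mathsf U^\tau$ |
| $\mathsf U^\tau$ | $u^{-\tau}$ | Turn $-i,\ \mathsf U^{-\tau},\ \mathsf U^\tau,\ \mathsf W^{-\tau}$, then a jump to $\mathsf U^\tau$ |
| $\mathsf U^{-\tau}$ | $u^{-\tau}$ | Jump $-i,\ \mathsf U^{-\tau}$ |
| $\mathsf U^{-\tau}$ | $w^{-\tau}$ | Mirrored turn $-i,\ \mathsf W^{-\tau},\ \mathsf W^\tau,\ \mathsf U^{-\tau}$ |

The point mass has normalized mass one, and the larger of $u^{-\tau},w^{-\tau}$ is at least $\kappa$. In the second row, $u^{-\tau}u^\tau\ge\kappa$. In the last row, $w^{-\tau}w^\tau\ge u^{-\tau}w^\tau\ge\kappa$. So every required product is at least $\kappa$. ∎

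### B.5 Assembling the route

Apply Lemma 3 to all blocks on both sides of the centre. Extend the jumps to obtain (E), and keep a minimal subfamily that covers all runs. When $i=1$, keep a single jump.

In left-to-right order, consecutive links satisfy Lemma 4(a), with $\kappa$ the smaller of their strengths. Join them. Attach $-i$ by Lemma 4(b), with $\kappa$ the minimum of $v_i/2$ and the strength of the first link. Attach $i$ by the mirror argument. The resulting route satisfies (R1) and (R2), with total cost at most $CR_i$.

It remains to obtain (R3). Treat $\{a\le-i\}$ and $\{a\ge i\}$ as two further blocks. Assign each link, and the moves attached to it, to the block from which the link came. Each block receives boundedly many steps, and their cuts lie within boundedly many blocks of it.

For a left state at $c$, find the nearest complete block wholly to the left of $c$, if there is one. Discard all sites to the left of that block and renormalize. Completeness ensures that at least half of the mass remains. Treat right states symmetrically. These changes multiply the costs by at most eight.

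At most two of the original blocks are incomplete, so each step is now supported within boundedly many blocks of its own. Two steps can share a node pair only if their blocks are close, or one is close to the reflection of the other. Only steps near the centre can be loops. This proves (R3), and Lemma 2 gives Proposition 1. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 2

The next lemma shows how a node with rare defects can absorb a stretch of the line.

**Lemma 5.** *Let $M$ and $N$ be independent sums of independent Bernoulli variables, with means at most $\ell$ and $r$. Suppose $\ell,r>0$, $\ell+r<1$ and $0<g\le1/10$. There is a positive two-valued random variable $\xi$ such that, with $\varphi(D)=E\xi^D$, the variable $H=\log\varphi(M-N)-gN$ satisfies*

$$
E\big[H^2+(e^H-1)^2\big]\le Cg^2\ell r .
$$

*Proof.* We may assume $\ell\ge r$. Otherwise, construct $\xi'$ with the roles of $M$ and $N$ exchanged, and take $\xi=e^{-g}/\xi'$.

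Put $z=2\sqrt{\ell/r}$, and define $\eta$ by

$$
\frac{\eta}{1+\eta}=\frac{e^g-1}{z-1}.
$$

Let $\xi$ take the values $1/z$ and $1+\eta$ and have mean one. Write $p=P(\xi=1/z)$. Then $\eta\le3g/z$, $p\le2\eta$, and

$$
\varphi(0)=\varphi(1)=1,\qquad \varphi(-1)=1+(z-1)\frac{\eta}{1+\eta}=e^g .
$$

Hence $H=0$ when $M+N\le1$. By Jensen's inequality, $\varphi\ge1$ on the integers. So both $|H|$ and $|e^H-1|$ are at most $gN+\varphi(M-N)-1$.

Use $P(M=m)\le\ell^m/m!$ and $P(N=k)\le r^k/k!$. First, $E[N^2;M+N\ge2]\le C\ell r$. Next, on the event $M+N\ge2$, the quantity $\varphi(M-N)-1$ can be nonzero in only two cases.

- If $M-N\ge2$, it is at most $\eta2^M$. The contribution to the second moment is at most $\eta^2\sum_{m\ge2}(4\ell)^m/m!$.
- If $M<N$, then $N\ge2$ and it is at most $pz^N$. Since $z^2r=4\ell$, the contribution is at most $p^2\sum_{k\ge2}(4\ell)^k/k!$.

Both contributions are at most $Cg^2\ell^2/z^2\le Cg^2\ell r$. ∎

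**Proof of Theorem 2.** If $1/v_i\ge R_i/2$, change $\beta_i^*$ alone by $\delta$. The divergence is at most $C\delta^2v_i\le C\delta^2/R_i$.

Otherwise $R'=\sum_s1/\kappa_s\ge R_i/2$. In each block on the right half of the line, choose a run $\rho_s$ of capacity $\kappa_s$, with right cut $c_s'$. Put $g_s=\delta/(R'\kappa_s)$, so that $\sum_sg_s=\delta$.

**The mixture.** Let $Y(c)$ be the sum of $X_e$ over the non-loop arcs that cross $c$. Then

$$
\sum_{a>c}\tau_ad_{|a|}=\mathrm{const}-Y(c). \tag{9}
$$

Indeed, an arc with both ends right of $c$ contributes zero to the left side. A crossing arc contributes $1-X_e$ or $-X_e$, according to the colour of its right end.

For $a\in\rho_s$, let $M_a$ and $N_a$ count the defects on the non-loop arcs leaving $a$ to the left and to the right. By (9), $M_a-N_a=\mathrm{const}-\tau_ad_a$.

If $v_a<1$ and $\ell_ar_a>0$, define $\varphi_a$ and $H_a$ by Lemma 5 with $g=g_s$. Otherwise use the *linear choice*:

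- If $r_a\le\ell_a$, take $\xi=1$, so that $H_a=-g_sN_a$.
- If $r_a>\ell_a$, take $\xi=e^{-g_s}$, so that $H_a=-g_sM_a$.

Define $Q$ by $dQ/d\mathbb P\propto e^\Theta$, where

$$
\Theta=-\sum_sg_sY(c_s')+\sum_s\sum_{a\in\rho_s}\log\varphi_a(M_a-N_a).
$$

By (9), $e^\Theta$ is a finite positive combination of exponentials of linear functions of $d$. Node $i$ is in none of the runs, so $d_i$ has coefficient $\tau_i\delta$ in every term. Thus $Q$ is a finite mixture of β-models whose $i$th parameter is $\beta_i^*+\tau_i\delta$.

**The energy.** An arc that crosses $c_s'$ either passes over $\rho_s$ or leaves a site of $\rho_s$ to the right. Therefore

$$
\Theta=-\sum_e\Gamma_eX_e+\sum_jH_j .
$$

Here $H_j=0$ outside the chosen runs, and $\Gamma_e\le2\delta$ is the sum of $g_s$ over the runs passed over by each of the two arcs of $e$.

For $s\le s'$, the blocks strictly between $s$ and $s'$ are complete. So the arcs that pass over both $\rho_s$ and $\rho_{s'}$ have total weight at most $2^{1+s-s'}\kappa_{s'}$. It follows that

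$$
\sum_e\Gamma_e^2w_e+\sum_sg_s^2\gamma(\rho_s)\le C\sum_{s\le s'}2^{s-s'}g_sg_{s'}\kappa_{s'}\le\frac{C\delta^2}{R'}. \tag{10}
$$

**The divergence.** Write $\Theta=\sum_j\Theta_j$, where $\Theta_j=H_j-\frac12\sum_{e\ni j}\Gamma_eX_e$.

Finner's (1992) inequality states that $E\prod f_j\le\prod(Ef_j^2)^{1/2}$ for nonnegative functions of independent variables, provided that each variable enters at most two functions. Each edge enters two of the $\Theta_j$, so

$$
\mathrm{KL}(\mathbb P\|Q)=\log\mathbb E e^{\Theta-\mathbb E\Theta}\le\frac12\sum_j\log\mathbb E e^{2(\Theta_j-\mathbb E\Theta_j)} .
$$

We claim that the $j$th logarithm is at most

$$
C\Big(g_s^2\gamma_j+\sum_{e\ni j}\Gamma_e^2w_e\Big), \tag{11}
$$

where the first term is present only if $j\in\rho_s$ for some $s$.

If $H_j$ is zero or linear, use $\log\mathbb Ee^{-2t(X_e-\mathbb EX_e)}\le2t^2w_e$ for $t\ge0$, together with

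$$
\ell_j\wedge r_j\le\frac{4\gamma_j}{1\wedge v_j}. \tag{12}
$$

In the linear case either $v_j\ge1$ or $\ell_j\wedge r_j=0$, so (11) follows.

Otherwise $v_j<1$, and $S=-\frac12\sum_{e\ni j}\Gamma_e(X_e-\mathbb EX_e)$ is at most one. Using $\log u\le u-1$, the logarithm is at most

$$
\mathbb E\big[e^{2(H_j+S)}-1-2(H_j+S)\big]\le C\,\mathbb E\big[H_j^2+(e^{H_j}-1)^2+S^2\big].
$$

Since $\ell_jr_j\le2\gamma_j$, Lemma 5 gives (11). Summing (11) and applying (10) proves the divergence bound.

**Intervals.** An honest interval contains $\beta_i^*$ with $\mathbb P$-probability at least $1-\alpha$. It contains the shifted value with $Q$-probability at least $1-\alpha$. By Pinsker's inequality, it contains both with $\mathbb P$-probability at least $1-2\alpha-C\delta/\sqrt{R_i}$. Taking $\delta$ to be a small universal multiple of $\sqrt{1\wedge R_i}$ gives the last assertion. ∎

**Proof of Proposition 2.** (i) The best linear predictor of $d_i$ from $d_{-i}$ has residual variance $1/(V^{-1})_{ii}$. Hence $\mathbb EI_i\le1/(V^{-1})_{ii}$. Jensen's inequality and Proposition 1 give the lower bound.

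For the upper bound, first note that $1/v_i\le1/V_{ii}\le(V^{-1})_{ii}$. Next, form $\Theta$ as above, with the linear choice at every site of the chosen runs. It is affine in $d$, with coefficient $\tau_i\delta$ on $d_i$. By Cauchy–Schwarz, (10) and (12),

$$
\delta^2\le(V^{-1})_{ii}\,\mathrm{Var}\,\Theta\le\frac{C\,(V^{-1})_{ii}\,\delta^2}{R'\,(1\wedge v_{\min})}.
$$

This bounds $R'$, and hence $R_i$.

(ii) The lower bound is part of the definition. We have $v_i\ge\theta_iS_i$, and $U^+\ge S_i$ at the central cut. So $U^+\ge2^{s-1}S_i$ throughout block $s$.

At every run boundary, $W^-\ge\theta_i$ if $\beta_i^*\le0$, and $W^-\ge S_i$ if $\beta_i^*>0$. Hence $\kappa_s\ge2^{s-1}S_i(\theta_i\wedge S_i)$, and summing over $s$ proves the bound. ∎

## Appendix D: Additional details on computation

We prove Proposition 3 with the following result of Jerrum and Sinclair (1989). A matching in a graph with positive edge weights can be sampled with probability proportional to its weight, to total variation error $\eta$. The time is polynomial in the graph size, $\log(1/\eta)$, the largest weight and the inverse of the smallest weight. Our reduction to matchings is a variant of that of Jerrum and Sinclair (1990).

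For $n$ below a constant, compute $J_i$ by enumeration and round its endpoints outward to precision $1/n$. From now on $n$ is large.

**An auxiliary graph.** Give each $j\ne i$ a set of $d_j$ *stubs*. For each $k\ne j$, add a *port* $(j,k)$ joined to all stubs of $j$. For $j,k\ne i$, also join the twin ports $(j,k)$ and $(k,j)$.

For a matching, let $K$ count the matched ports of the form $(j,i)$. Let $D$ count the unmatched vertices that are not of this form. Give the matching weight $e^{tK}\epsilon^D$, where $\epsilon=n^{-B-3}$. Up to a constant factor, this is a product of edge weights. So the resulting law $\tilde P_t$ of $K$ can be sampled in polynomial time for $|t|\le B\log n$.

Each network with degrees $d_{-i}$ corresponds to exactly $\prod_{j\ne i}d_j!$ matchings with $D=0$. Thus conditioning on $D=0$ gives $P_t$.

**Accuracy at the true value.** Take $t=\beta_i^*$, and let $f(d_{-i})=\sum_k\mathcal N(k,d_{-i})e^{tk}$. Any matching defines a network, consisting of the pairs all of whose ports are matched to stubs. Its degrees outside $i$ are $d_{-i}-u$ for some integer vector $u\ge0$.

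Given that network, its stubs can be assigned in at most $\prod_jd_j!$ ways. Each of the $\|u\|_1$ remaining stubs is unmatched, or is matched to a port whose twin is unmatched. It therefore contributes at most $n\epsilon$. Each remaining pair of twins contributes at most $1+\epsilon^2$. Hence

$$
\frac1{P(D=0)}\le(1+\epsilon^2)^{n^2}\sum_{u\ge0}(n\epsilon)^{\|u\|_1}\frac{f(d_{-i}-u)}{f(d_{-i})}.
$$

By (2), the last ratio is $e^{\sum_j\beta_j^*u_j}$ times the ratio of the probabilities of $d_{-i}-u$ and $d_{-i}$. Its expectation is thus at most $n^{B\|u\|_1}$. The right side has expectation at most

$$
(1+\epsilon^2)^{n^2}(1-n^{-2})^{-n}=1+O(1/n).
$$

By Markov's inequality, $\tilde P_{\beta_i^*}$ and $P_{\beta_i^*}$ are within total variation distance $n^{-1/2}$, with probability $1-O(n^{-1/2})$.

**The interval.** Take a grid of mesh at most $1/n$ in $[-B\log n,B\log n]$. At each grid point, estimate $\tilde P_t(K\le d_i)$ and $\tilde P_t(K\ge d_i)$ by sampling. Polynomially many samples make all errors at most $\alpha/16$, with probability $1-1/n$.

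Let the upper endpoint be the smallest grid point at which the first estimate is below $\alpha/8$, or $B\log n$ if there is none. Define the lower endpoint symmetrically.

The tails of $\tilde P_t$ are monotone in $t$. So, on the accuracy events, missing $\beta_i^*$ forces one of the two exact tail probabilities at $\beta_i^*$ below $3\alpha/16+n^{-1/2}$. The probability of missing is therefore at most $3\alpha/8+O(n^{-1/2})\le\alpha$.

For the length, we may assume that $R_i$ is small in terms of $\zeta$. Proposition 1 and Chebyshev's inequality show that, with probability at least $1-\zeta/2$,

$$
I_i\ge\frac1{C_\zeta R_i}\qquad\text{and}\qquad |d_i-E_{\beta_i^*}K|\le C_\zeta\sqrt{I_i}.
$$

On this event and the accuracy events, Lemma 1 and the Berry–Esseen theorem give $\tilde P_{\beta_i^*}(K\ge d_i+\sqrt{I_i})\ge p_\zeta$ for a constant $p_\zeta>0$. Exponential tilting then yields

$$
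\tilde P_{\beta_i^*+t}(K\le d_i)\le e^{-t\sqrt{I_i}}/p_\zeta,\qquad t>0 .
$$

The other side is symmetric. Hence $|\tilde J_i|\le C_{\alpha,\zeta}I_i^{-1/2}+2/n$. Since $R_i\ge1/v_i\ge1/n$, this is at most $C_{\alpha,\zeta}\sqrt{R_i}$. ∎
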